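# Near-Optimal Document Cost for Conformal Retrieval under Every Query Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal retriever should return few documents while keeping its cumulative coverage above a target after every query. Under semi-bandit feedback, counterfactual updates are known to approach the cost of the best fixed threshold. That result assumes a unique continuous target quantile and a continuous cost, and it gives no rate. We remove both conditions, compete with the best randomized threshold, and determine the optimal rate up to logarithmic factors. For every i.i.d. query distribution, one horizon-free method has expected cumulative excess cost $\widetilde O(\Gamma_T)$, where
$$\Gamma_T=\inf_{\theta>0}\{T\theta+w(\theta)/\theta+1/u(\theta)\}=O(\sqrt T).$$
Here $w(\theta)$ is the diameter of the set of $\theta$-optimal rules, and $u(\theta)$ is how far the miss rate can be varied at cost $\theta$. Whenever the optimal rule returns some incorrect documents, we prove a local minimax lower bound of order $\Gamma_T$ for threshold policies, even with full feedback. If the loss from moving the threshold grows with exponent $\gamma\ge1$, the rate is $T^{\max\{1/(\gamma+1),\,(\gamma-1)/(2\gamma-1)\}}$. The known $T^{1/3}$ price for quadratic growth is the lowest point of this curve, where the costs of learning and of coverage control coincide.

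## 1 Introduction

Every document that a retriever passes to a question-answering system has to be processed, so a coverage guarantee is useful only if the returned sets are small. We study the sequential model of Anonymous (2026). Each query has $K$ scored candidates, one of which is correct. The learner finds out which one only if it is returned. After any number $t$ of queries, at most $\alpha t$ returned sets may have missed.

Three recent results bound the cost of such sets. Anonymous (2026, Theorem 1) protects a quantile tracker with full-pool returns and proves that its average cost converges to the best fixed-threshold cost $J^\star$, under uniqueness and continuity conditions. Gollapudi et al. (2026) obtain regret $\widetilde O(T^{2/3})$ against randomized thresholds from bandit feedback, assuming Lipschitz costs and guaranteeing only long-run coverage. Liu (2026) shows that the horizon-free price of prefix coverage is $\Theta(T^{1/3})$, assuming full feedback, continuous scores and quadratic growth of the cost around an optimal target quantile.

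These conditions concern a distribution that the learner does not know. Scores may have atoms, document counts may jump, and a mixture of two distant thresholds may be far cheaper than the target quantile. The learner must then search among mixtures, although a returned set hides the labels above its threshold. It must also decide how strongly to correct its miss count. Weak corrections waste or exhaust the miss budget, while strong corrections use inefficient thresholds.

We address both tasks with one set of surviving rules. The rules that reach the highest scores provide exploration. The two rules with the most different miss rates, among pairs whose midpoint survives, provide the corrections. The tolerance used in elimination doubles whenever the miss count strays too far. No property of the distribution is an input.

Our contributions are the following.

- For every i.i.d. distribution we prove regret $\widetilde O(\Gamma_T)$ against the best randomized threshold, whose cost is $J^\circ\le J^\star$. Coverage holds on every prefix of every sequence, and average cost converges to $J^\circ$ almost surely (Proposition 1 and Theorem 1).
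- We determine, up to logarithms, the price of prefix coverage for every known distribution and the local minimax regret for an unknown one (Proposition 2 and Theorem 2).
- We evaluate these rates. They range from bounded to $\sqrt T$, and $\Gamma_T$ is at least $3T^{1/3}$ whenever a single threshold is optimal (Corollary 1).

## 2 Related Work

**Hard coverage constraints.** Liu (2026) is the closest work on rates. We use that paper's randomized frontier, regret decomposition and largest-expected-prefix criterion. Liu also treats mixtures of two fixed levels under local smoothness conditions. Under Liu's quadratic bounds and full feedback, the $T^{1/3}$ rate has no logarithmic factor, whereas ours does. Our bounds need neither the growth conditions nor full feedback. Gui et al. (2026) study a different cost of pathwise constraints, namely disagreement with an exactly calibrated oracle.

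**Conformal prediction with partial feedback.** Ge et al. (2025) bound a coverage-based loss under semi-bandit feedback, and Yang et al. (2026) consider adversarial inputs. We take the miss-budget rule and the recovery of the proposal's outcome from Anonymous (2026). The former is an instance of conservative exploration (Wu et al., 2016).

**Elimination and budget control.** Zhao & Chen (2019) handle one-sided feedback by playing the most informative surviving arm. Dudík et al. (2011) explore with a distribution that covers all surviving policies. Our exploration rule adapts these ideas to constrained mixtures. Controlling a buffer with two opposite drifts, and lower-bounding the cost of doing so, go back to Berry & Gallager (2002). Kumar & Kleinberg (2022) and Ao et al. (2024) study replenished budgets. In our setting the drifts have to be learned.

**Local complexity.** Diameters of near-optimal sets govern fast rates in statistical learning (Koltchinskii, 2006), and our exponent $(\gamma-1)/(2\gamma-1)$ is the cumulative form of the margin rate of Tsybakov (2004). We judge optimality at an individual instance through nearby alternatives, following Zhu et al. (2016).

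## 3 Setup

### 3.1 Threshold rules and semi-bandit feedback

Query $Z_t$ has candidates $\mathcal Y=\{1,\dots,K\}$ with observed scores $s(Z_t,j)\in[0,1]$. We identify a query with its score vector. The correct candidate is $Y_t$, with score $S_t=s(Z_t,Y_t)$. The learner returns $R_t\subseteq\mathcal Y$ and observes $Y_t$ if and only if $Y_t\in R_t$. All cost statements assume that the pairs $(Z_t,Y_t)$ are i.i.d. with an arbitrary law $\mu$.

A *cutoff* is a set $I=[0,\tau)$ or $I=[0,\tau]$ with $\tau\in[0,1]$. It selects the candidates with scores in $I$. A *rule* is a nonincreasing function $h:[0,1]\to[0,1]$ with finitely many values. Playing $h$ means using the cutoff $\{h>U\}$ with $U$ uniform on $(0,1)$. Rules are thus finite mixtures of cutoffs, and we identify $I$ with $\mathbf 1_I$.

Define two measures by
$$Ff=\mathbb E f(S),\qquad Gf=\mathbb E\sum_{j=1}^K f(s(Z,j)).$$
Then $F\le G$. A rule has miss rate $m(h)=1-Fh$ and document cost $g(h)=Gh$.

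### 3.2 Cumulative coverage and document cost

Fix $\alpha\in(0,1)$ and put
$$\phi=1-\alpha,\qquad u_0=\min\{\alpha,\phi\}/2,\qquad \Lambda=2K/\alpha.$$
Let $M_t$ count returned misses through query $t$. A policy is *valid* if $M_t\le\alpha t$ for all $t$ on every input sequence. A *threshold policy* chooses the cutoff for $R_t$ from past data and its own randomness, before seeing $Z_t$. The method of Anonymous (2026) and ours are both of this kind.

The *frontier* and the benchmark are
$$J(p)=\min\{g(h):m(h)=p\},\qquad J^\circ=J(\alpha).$$
The minimum is attained by a mixture of at most two cutoffs, which we call a *frontier rule*. The function $J$ is convex and nonincreasing (Appendix A.2). Hence $J^\circ\le J^\star$, where $J^\star$ is the infimum cost of a fixed threshold with miss rate at most $\alpha$. We write
$$\widehat J_T=\frac1T\sum_{t\le T}|R_t|,\qquad \mathrm{Reg}_T=T\,(\mathbb E\widehat J_T-J^\circ).$$
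Fix a subgradient $-\lambda$ of $J$ at $\alpha$. The *gap* of a rule is
$$\Delta(h)=g(h)-J^\circ+\lambda(m(h)-\alpha)\ge0 .$$

### 3.3 Complexity of a distribution

Let $\mathcal N(\theta)=\{h:m(h)=\alpha,\ g(h)\le J^\circ+\theta\}$, and define
$$w(\theta)=\sup_{h,h'\in\mathcal N(\theta)}F|h-h'|,$$
$$u(\theta)=\max\{v\in[0,u_0]:J(\alpha-v)+J(\alpha+v)-2J(\alpha)\le\theta\}.$$
The *complexity* of $\mu$ and its *control part* are
$$\Gamma_T=\inf_{\theta>0}\Big\{T\theta+\frac{w(\theta)}{\theta}+\frac1{u(\theta)}\Big\},\qquad \Gamma^{\rm c}_T=\inf_{\theta>0}\Big\{T\theta+\frac1{u(\theta)}\Big\}.\tag{1}$$
The first term is the cost of tolerating a gap $\theta$. The second is the cost of learning to that accuracy. The third is the fluctuation of a miss count corrected with drift $u(\theta)$.

Both quantities are nondecreasing in $T$, depend on $\mu$ only through $(F,G)$, and satisfy $\Gamma_T\ge\Gamma_T^{\rm c}\ge1/u_0\ge4$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and $\alpha$.

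## 4 Method

The method has three nested time scales.

- **Blocks** have lengths $2^\ell$ for $\ell=2,4,8,\dots$. They remove the need for a horizon.
- **Runs** within a block have tolerances $q=1,2,4,\dots$. Each run starts learning afresh.
- **Epochs** $e=1,2,\dots$ within a run have length $n_e=c_0\ell^3 16^e$ and accuracy $\zeta_e=u_04^{-e}$.

The integer $c_0\ge u_0^{-2}$ depends only on $K$ and $\alpha$, and is fixed in Lemma 3. The end of a block interrupts the current run, and the end of a run interrupts the current epoch. The miss count $M_t$ is never reset.

### 4.1 Learning a set of near-optimal rules

Epoch $e$ has a set $V_e$ of surviving rules and an exploration rule $\bar h_e$. Initially $V_1$ contains all rules and $\bar h_1\equiv1$. For $e\ge2$ and $i=1,\dots,\ell$, choose $h^{(i)}\in V_e$ whose level set $\{h^{(i)}>2^{-i}\}$ is largest, and set
$$\bar h_e=\max\Big\{2^{-\ell},\ \frac1\ell\sum_{i=1}^{\ell}h^{(i)}\Big\}.$$
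If $h\in V_e$ and $2^{-i}<h(s)\le2^{1-i}$ for some $i\le\ell$, then $h^{(i)}(s)\ge h(s)/2$. Therefore
$$h\le2\ell\,\bar h_e\qquad\text{for all }h\in V_e.\tag{2}$$

A fair coin decides whether each proposal uses the exploration rule. Let $\mathcal E$ be the queries of the epoch on which the coin selects exploration and the proposal hits. When the epoch is complete, form
$$\widehat Gf=\frac1{n_e}\sum_{t\text{ in epoch}}\sum_{j=1}^Kf(s(Z_t,j)),\qquad \widehat Ff=\frac2{n_e}\sum_{t\in\mathcal E}\frac{f(S_t)}{\bar h_e(S_t)}.$$
Put $\widehat m(h)=1-\widehat Fh$ and $b(f)=\zeta_e(\widehat G|f|)^{1/2}+\zeta_e^2$. The set $V_{e+1}$ consists of those $h\in V_e$ that satisfy $|\widehat m(h)-\alpha|\le2\zeta_e$ and
$$\widehat G(h-h')-\Lambda|\widehat F(h-h')|\le\frac q{n_e}+b(h-h')\qquad\text{for all }h'\in V_e.\tag{3}$$
If no rule passes, set $V_{e+1}=V_e$.

### 4.2 Steering the miss count

Each epoch also has two steering rules, starting from $h_1^+=h_1^-\equiv1$. Using the estimates from epoch $e$, choose
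$$(h^+_{e+1},h^-_{e+1})\in\arg\max\Big\{\widehat F(h^+-h^-):\ h^\pm\text{ rules},\ \tfrac12(h^++h^-)\in V_{e+1}\Big\}.\tag{4}$$
Let $P_t$ be the proposed set and $X_t=\mathbf 1\{Y_t\notin P_t\}$. Let $D$ be the sum of $X_t-\alpha$ over the current run. On queries that do not explore, the proposal uses $h_e^+$ if $D>0$ and $h_e^-$ otherwise. The run ends as soon as $|D|>q$.

### 4.3 Choosing the returned set and recovering feedback

This step is that of Anonymous (2026). Put $H_t=\mathbf 1\{M_{t-1}+1>\lfloor\alpha t\rfloor\}$. Return $\mathcal Y$ if $H_t=1$ and $P_t$ otherwise. Since $P_t\subseteq R_t$, the feedback determines $X_t$, and it reveals $S_t$ whenever $X_t=0$. Let $N_T=\sum_{t\le T}H_t$.

**Per-query procedure.**

1. Toss the coin and play the exploration rule or the current steering rule to form $P_t$.
2. Compute $H_t$ and return $R_t$.
3. Recover $X_t$, store the observed scores, and update $M_t$ and $D$.
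4. Start a new block, run or epoch if one is due, in that order of priority.

**Computation.** Conditions (3) and (4) involve a rule only through its values at finitely many stored scores. The surviving value vectors form a compact semialgebraic set. We represent each vector by the largest rule taking those values, whose level sets come from a finite family. All maxima above therefore exist and can be selected measurably. We make no claim of computational efficiency.

## 5 Theory

### 5.1 Coverage and document cost

The first statement holds on every sequence. Its coverage part is due to Anonymous (2026). Write $E_t=\sum_{i\le t}(X_i-\alpha)$.

**Proposition 1 (Coverage and prevented misses).** *For any proposals, the returns of Section 4.3 satisfy $M_t\le\lfloor\alpha t\rfloor$ for all $t$, and*
$$\sum_{t\le T}H_tX_t\le1+\max_{t\le T}|E_t|.$$

The proof is in Appendix A.1.

**Theorem 1 (Document cost for every distribution).** *For every law $\mu$ and every $T\ge1$, the method of Section 4 satisfies*
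$$\mathrm{Reg}_T\le C\,\Gamma_T\log^5(2T),\qquad \mathbb EN_T\le C\,\Gamma_T\log^4(2T),$$
*where $\Gamma_T\le C\sqrt T$. Almost surely,*
$$N_T=O(\Gamma_T\log^4T),\qquad \widehat J_T=J^\circ+O(T^{-1/2}\log^5T).$$

Appendices A.2–A.4 give the proof. Its central step compares each survivor with the frontier rule that has the same true miss rate. The distance between the two is controlled by $w$, which makes the confidence width in (3) small. We do not claim that thresholds converge, since the optimum may be a proper mixture.

### 5.2 Optimality

In this subsection, infima range over valid threshold policies $\mathsf A$. These policies may know $\mu$ and the horizon, and may observe every past label.

**Proposition 2 (Price of coverage for a known distribution).** *For every $\mu$ and $T$,*
$$c\,\Gamma_T^{\rm c}\le\inf_{\mathsf A}\max_{t\le T}\mathrm{Reg}_t(\mathsf A,\mu)\le C\,\Gamma_T^{\rm c}\log(2T).$$

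The proof is in Appendix A.5. This extends the expected-prefix rate of Liu (2026) from quadratic frontiers to all frontiers, up to one logarithm.

A policy designed for a single distribution has nothing to learn, so we next ask for good performance on a small neighborhood. Let $\mathcal B_n(\mu)$ contain the laws $\mu'$ such that $\chi^2(\mu'\|\mu_0)\le1/n$ for some $\mu_0$ having the same $F$ and $G$ as $\mu$. The *local minimax regret* is
$$\mathfrak M_T(\mu)=\max_{n\le T}\ \inf_{\mathsf A}\ \sup_{\mu'\in\mathcal B_n(\mu)}\ \max_{t\le n}\ \mathrm{Reg}_t(\mathsf A,\mu').$$
Regret under $\mu'$ uses the benchmark of $\mu'$. The outer maximum reflects that a horizon-free method is also evaluated at every earlier horizon.

**Theorem 2 (Local minimax regret).** *For every $\mu$ with $J^\circ>\phi$ and every $T$,*
$$c_\mu\,\Gamma_T\le\mathfrak M_T(\mu)\le C\,\Gamma_T\log^5(2T).$$
*The method of Section 4 attains the upper bound. The constant $c_\mu>0$ depends only on $K$, $\alpha$, $J^\circ-\phi$ and the smallest positive mixing weight of a frontier rule at $\alpha$.*

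The proof is in Appendix A.6. The difference $J^\circ-\phi$ is the expected number of incorrect documents returned by an optimal rule. The condition therefore excludes only distributions for which that number is zero. For all others, full feedback and knowledge of the horizon and of the neighborhood together save at most a polylogarithmic factor.

## 6 Examples

### 6.1 Rates

**Corollary 1 (Values of the complexity).**

*(a) If a single cutoff has miss rate $\alpha$ and cost $J^\circ$, then $\Gamma_T\ge3T^{1/3}$.*

*(b) If $F$ has no atoms and $\Delta(I)\asymp|m(I)-\alpha|^\gamma$ uniformly over cutoffs, with $\gamma\ge1$, then*
$$\Gamma^{\rm c}_T\asymp T^{1/(\gamma+1)},\qquad\Gamma_T\asymp T^{\max\{1/(\gamma+1),\ (\gamma-1)/(2\gamma-1)\}}.$$

*(c) Suppose scores take finitely many values, exactly two points $(m(I),g(I))$ have zero gap, and $\alpha$ lies strictly between their miss rates. Then $\Gamma_T=O(1)$.*

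Implicit constants here may depend on $\mu$. The proof is in Appendix A.7.

Every $\gamma\ge1$ occurs with $K=2$ and $J^\circ>\phi$. Take $S$ uniform on $[0,1]$, and give the incorrect score a density proportional to $1+\frac12\operatorname{sign}(s-\phi)|s-\phi|^{\gamma-1}$.

| Growth exponent $\gamma$ | $1$ | $3/2$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| Regret exponent, known distribution | $1/2$ | $2/5$ | $1/3$ | $1/4$ | $\to0$ |
| Regret exponent, local minimax | $1/2$ | $2/5$ | $1/3$ | $2/5$ | $\to1/2$ |

For $\gamma<2$, coverage control determines the rate. For $\gamma>2$, learning does, and uncertainty about the distribution costs a polynomial factor. In that range, Liu's full-feedback method has regret $O(T^{1/3})$ at $\mu$ itself, because it tracks the target quantile and this quantile happens to be optimal. By Theorem 2, that method still incurs order $\Gamma_T$ at a nearby distribution.

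### 6.2 Fixed and randomized thresholds

Let $S$ be uniform, and give all $K-1$ incorrect documents the score $\phi-\delta$, with $0<\delta<\phi$. The conditions of Anonymous (2026, Theorem 1) hold, and the average cost of that method tends to $J^\star=K-1+\phi$.

Now take the rule equal to $1$ on $[0,\phi-\delta)$ and to $\delta/(\alpha+\delta)$ elsewhere. It has miss rate $\alpha$, so our limiting cost is at most $\phi+(K-1)\delta/(\alpha+\delta)$. For small $\delta$ this is less than one document per query.

## 7 Conclusion

Prefix coverage from semi-bandit feedback is compatible with the best randomized-threshold cost under every i.i.d. distribution. Formula (1) gives the rate, and it is locally optimal among threshold policies up to logarithmic factors whenever $J^\circ>\phi$. We have not optimized those factors or the dependence on $K$ and $\alpha$, and we report no experiments. It remains open whether a constant-memory update, such as that of Anonymous (2026), can attain these rates.

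## References

Anonymous. Counterfactual Updates for Conformal Retrieval with Semi-Bandit Feedback. Submission to ICLR 2027, 2026.

R. Ao, H. Chen, D. Simchi-Levi, and F. Zhu. Online Resource Allocation with Average Budget Constraints. arXiv:2402.11425, 2024.

R. A. Berry and R. G. Gallager. Communication over Fading Channels with Delay Constraints. *IEEE Transactions on Information Theory*, 2002.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of Classification: A Survey of Some Recent Advances. *ESAIM: Probability and Statistics*, 2005.

M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient Optimal Learning for Contextual Bandits. In *UAI*, 2011.

H. Ge, H. Bastani, and O. Bastani. Stochastic Online Conformal Prediction with Semi-Bandit Feedback. In *ICML*, 2025.

S. Gollapudi, K. Kollias, K. Munagala, and A. Sinop. Efficient Online Conformal Selection with Limited Feedback. arXiv:2605.14953, 2026.

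Y. Gui, R. F. Barber, and C. Ma. The Cost of Enforcing Long-Run Coverage: A Phase Transition in Online Conformal Prediction. arXiv:2611.21542, 2026.

V. Koltchinskii. Local Rademacher Complexities and Oracle Inequalities in Risk Minimization. *Annals of Statistics*, 2006.

R. Kumar and R. Kleinberg. Non-monotonic Resource Utilization in the Bandits with Knapsacks Problem. In *NeurIPS*, 2022.

M. Liu. The Price of Hard Coverage Constraints in Online Conformal Prediction. arXiv:2611.22646, 2026.

A. B. Tsybakov. Optimal Aggregation of Classifiers in Statistical Learning. *Annals of Statistics*, 2004.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative Bandits. In *ICML*, 2016.

J. Yang, K. Kim, and S. Park. Online Conformal Prediction with Adversarial Semi-bandit Feedback via Regret Minimization. In *ICLR*, 2026.

H. Zhao and W. Chen. Stochastic One-Sided Full-Information Bandit. arXiv:1906.08656, 2019.

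Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local Minimax Complexity of Stochastic Convex Optimization. arXiv:1605.07596, 2016.

## A Proofs of Coverage, Cost and Optimality Guarantees

We first treat the miss budget and the geometry of the frontier. We then bound the estimation error and analyze elimination and steering. The lower bounds and the examples come last.

### A.1 Proof of Proposition 1

A miss can occur only when $H_t=0$, that is, when $M_{t-1}+1\le\lfloor\alpha t\rfloor$. Induction gives the first claim. It follows that $H_t=1$ implies $M_t=\lfloor\alpha t\rfloor$. At such a time,
$$\sum_{i\le t}H_iX_i=\sum_{i\le t}X_i-M_t\le E_t+1 .$$
The left side changes at no other time. ∎

### A.2 Geometry of the frontier

Every sequence of cutoffs has a monotone subsequence, whose union or intersection is a cutoff. The planar set $\{(m(I),g(I))\}$ is therefore compact. The graph of $J$ is the lower boundary of its convex hull, so $J$ is convex and each value is attained by mixing at most two cutoffs.

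We have $1-p\le J(p)\le K$ and $J(1)=0$. Thus $J$ is nonincreasing, and its subgradients at $p\in(0,1)$ have magnitude at most $K/p$. Consequently,
$$1\le J^\circ/\phi\le\lambda\le\Lambda,\tag{5}$$
$$J(p)\le g(h)+\Lambda|m(h)-p|\qquad\text{for all rules }h\text{ and all }|p-\alpha|\le u_0.\tag{6}$$

Define
$$\Psi(p)=J(p)-J^\circ+\lambda(p-\alpha),\qquad x(h)=g(h)-J(m(h)).$$
Both are nonnegative, and $\Delta(h)=x(h)+\Psi(m(h))$. The gap $\Delta$ is affine and bounded by $C$. The second difference defining $u$ equals $\Psi(\alpha-v)+\Psi(\alpha+v)$.

We also have $\Psi(\alpha+v)\le\Lambda|v|$. This follows from monotonicity of $J$ when $v>0$, and from the chord between $0$ and $\alpha$ when $v<0$.

Fix $T$ and write $\Gamma=\Gamma_T$, $\Gamma^{\rm c}=\Gamma^{\rm c}_T$ and $\epsilon=\Gamma/T$. Let $h^\circ$ be a frontier rule at $\alpha$.

**Lemma 1.** *We have $\Gamma\le C\sqrt T$ and $u(\epsilon)\ge u(\Gamma^{\rm c}/T)\ge1/\Gamma^{\rm c}\ge1/\Gamma$. Moreover, $w(\theta)/\theta$ is nonincreasing, $w(\theta)\le\Gamma\theta$ for $\theta\ge\epsilon$, and*
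$$\Psi(\alpha+v)\le\Gamma^{\rm c}\,(1/T+\Lambda v^2)\qquad\text{whenever }\alpha+v\in[0,1].\tag{7}$$

*Proof.* Since $w\le1$ and $1/u(\theta)\le1/u_0+2\Lambda/\theta$, taking $\theta=T^{-1/2}$ gives the first claim.

For $\theta'<\theta$, the map $h\mapsto h^\circ+(\theta'/\theta)(h-h^\circ)$ sends $\mathcal N(\theta)$ into $\mathcal N(\theta')$. Hence $w(\theta)/\theta$ is nonincreasing. The function $u$ is nondecreasing.

Because $1/u\ge4$, a minimizing sequence for $\Gamma$ eventually has $\theta\le\epsilon$, and one for $\Gamma^{\rm c}$ eventually has $\theta\le\Gamma^{\rm c}/T$. Monotonicity now gives the bounds on $w$ and $u$.

If $|v|\le1/\Gamma^{\rm c}$, then $\Psi(\alpha+v)\le\Gamma^{\rm c}/T$. Otherwise $\Psi(\alpha+v)\le\Lambda|v|\le\Lambda\Gamma^{\rm c}v^2$. ∎

Let $k^+$ and $k^-$ be frontier rules at $\alpha-1/\Gamma$ and $\alpha+1/\Gamma$, respectively. Lemma 1 gives $\Delta(k^+)+\Delta(k^-)\le\epsilon$.

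**Lemma 2 (Localization).** *If $m(h)$ and $m(h')$ are within $1/\Gamma$ of $\alpha$, then*
$$G|h-h'|\le C\Gamma\big(\epsilon+\Delta(h)+\Delta(h')+|m(h)-m(h')|\big).$$

*Proof.* For $|v|\le1/\Gamma$, the rule $k_v=\frac{1+\Gamma v}2k^++\frac{1-\Gamma v}2k^-$ has miss rate $\alpha-v$ and gap at most $\epsilon$. Put $v=m(h)-\alpha$, $v'=m(h')-\alpha$ and $\theta=\epsilon+\Delta(h)+\Delta(h')$. Both $(h+k_v)/2$ and $(h'+k_{v'})/2$ lie in $\mathcal N(\theta)$. Therefore
$$F|h-h'|\le2w(\theta)+F|k_v-k_{v'}|\le2\Gamma\theta+\Gamma|v-v'|.$$
The pointwise maximum and minimum of two rules are rules, so they have nonnegative gaps. Thus
$$G|h-h'|-\lambda F|h-h'|=\Delta(h\vee h')-\Delta(h\wedge h')\le\Delta(h\vee h')+\Delta(h\wedge h')=\Delta(h)+\Delta(h').$$
Combining the two displays proves the lemma. ∎

We will also use the decomposition in Liu (2026, Theorem 1). Suppose each rule $h_t$ is chosen before query $t$ and produces a set $P_t$ with miss indicator $X_t$. Taking conditional expectations in the definition of $\Delta$ gives
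$$\mathbb E\sum_{t\le T}|P_t|-TJ^\circ=\mathbb E\sum_{t\le T}\Delta(h_t)-\lambda\,\mathbb E\sum_{t\le T}(X_t-\alpha).\tag{8}$$

### A.3 Estimation from semi-bandit feedback

We use the relative Vapnik–Chervonenkis inequality for intervals (see Boucheron et al., 2005, Theorem 5.1). Let $\nu_n$ be the empirical law of $n$ i.i.d. real variables with law $\nu$, and put $L=\log(2n/\delta)$. With probability at least $1-\delta$, every interval $A$ satisfies
$$|\nu_n(A)-\nu(A)|\le C\big(\sqrt{\nu(A)L/n}+L/n\big),\tag{9}$$
where $C$ is universal.

Call a rule *covered* in epoch $e$ if it is at most $4\ell\bar h_e$. By (2), every rule in $V_e$ is covered. So are both members of any pair whose midpoint is in $V_e$.

**Lemma 3.** *Let $c_0$ be sufficiently large. Given the history at the start of an epoch, the probability that it is completed and violates either of the following bounds is at most $4^{-\ell}$. For all covered $h,h'$, with $f=h-h'$,*
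$$|\widehat m(h)-m(h)|\le\zeta_e,\tag{10}$$
$$|(\widehat G-G)f|+\Lambda|(\widehat F-F)f|\le b(f)\le C\big(\zeta_e\sqrt{G|f|}+\zeta_e^2\big).\tag{11}$$

*Proof.* Write $n=n_e$ and $\bar h=\bar h_e$. We may assume $n\le2^\ell$. Define the estimates from the next $n$ queries, labels, coins and uniform draws, using $\bar h$ whether or not the epoch is interrupted. These inputs are conditionally i.i.d.

Record $S_t$ for $t\in\mathcal E$, and a dummy value $2$ otherwise. On $[0,1]$ the record has law $\nu=(\bar h/2)F$. Apply (9) to this record and to each of the $K$ candidate scores, with $\delta=4^{-\ell}/(K+1)$. Then $L\le C\ell$.

Let $A\subseteq[0,1]$ be an interval on which $\bar h\ge a$, where $0<a\le1$. We have
$$(\widehat F-F)(A)=\int_0^{2/a}(\nu_n-\nu)\big(A\cap\{2/\bar h>y\}\big)\,dy .$$
The set in the integrand is an interval of $\nu$-mass at most $F(A)/y\le G(A)/y$. Integrating (9) gives
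$$|(\widehat F-F)(A)|\le C\Big(\sqrt{\frac{\ell\,G(A)}{an}}+\frac{\ell}{an}\Big).$$
Summing (9) over the candidates gives the same bound for $|(\widehat G-G)(A)|$.

For $r\in(0,1)$, the set $A_r=\{h>r\}\,\triangle\,\{h'>r\}$ is an interval. We have $|f|=\int_0^1\mathbf 1_{A_r}\,dr$ and $f=\int_0^1\pm\mathbf 1_{A_r}\,dr$, with a sign depending on $r$. On $A_r$,
$$\bar h\ge a_r:=\max\{r/(4\ell),2^{-\ell}\},\qquad\text{and}\qquad\int_0^1\frac{dr}{a_r}\le C\ell^2.$$
Integrate the interval bounds over $r$ and apply Cauchy–Schwarz. Each of $|(\widehat F-F)f|$, $|(\widehat G-G)f|$ and $\big|(\widehat G-G)|f|\big|$ is then at most
$$z\sqrt{G|f|}+z^2,\qquad z^2=C_1\ell^3/n,$$
where $C_1$ does not depend on $c_0$.

The third of these bounds implies $G|f|\le2\widehat G|f|+3z^2$ and $\widehat G|f|\le2G|f|+2z^2$. The ratio $\zeta_e/z=u_0\sqrt{c_0/C_1}$ can be made an arbitrarily large constant, which gives (11). Taking $h'=0$ and using $Gh\le K$ gives (10). ∎

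### A.4 Proof of Theorem 1

Given the past, query $t$ plays the rule $h_t=(\bar h_e+h_e^\pm)/2$. Put $p_t=m(h_t)$.

Call a block *good* if (10) and (11) hold in all its completed epochs, and every window of $j$ consecutive queries in it satisfies
$$\Big|\sum(X_t-p_t)\Big|\le\sqrt{2j\ell}.\tag{12}$$
A block has at most $2^\ell$ epochs and $4^\ell$ windows. By Lemma 3 and the Azuma–Hoeffding inequality, it is bad with probability at most $2^{1-\ell}$. This event does not depend on $T$.

**Lemma 4 (Elimination).** *Suppose epoch $e$ of a run in a good block is completed by time $T$.*

*(i) The set $V_{e+1}$ contains every rule with $|m(h)-\alpha|\le\zeta_e$ and $x(h)\le q/n_e$.*

*(ii) Every $h\in V_{e+1}$ satisfies $|m(h)-\alpha|\le3\zeta_e$ and $\Delta(h)\le C(q/n_e+\Gamma\zeta_e^2)$.*

*Proof.* (i) Such a rule lies in $V_e$ by induction, and it passes the miss-rate test by (10). For every $h'$, inequality (6) gives
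$$G(h-h')-\Lambda|F(h-h')|\le x(h)\le q/n_e.$$
Hence (11) implies (3). In particular $h^\circ$ passes, so the fallback $V_{e+1}=V_e$ is not invoked.

(ii) The bound on $p=m(h)$ follows from (10). Let $h'$ be a frontier rule at $p$. It lies in $V_e$. This is trivial for $e=1$, and otherwise follows from (i) because $3\zeta_e\le\zeta_{e-1}$.

Put $f=h-h'$. Since $Ff=0$, inequalities (3) and (11) give
$$x(h)=Gf\le\widehat Gf-\Lambda|\widehat Ff|+b(f)\le q/n_e+2b(f).$$

Let $y=\Gamma\zeta_e^2$. As $\zeta_e^2\ge1/n_e\ge1/T$, we have $\epsilon\le y$, and (7) gives $\Psi(p)\le Cy$. We claim that
$$G|f|\le C\Gamma\,(y+x(h)).$$
If $3\zeta_e\le1/\Gamma$, this is Lemma 2. Otherwise $G|f|\le K\le9K\Gamma y$.

By (11), $b(f)\le C\sqrt{y(y+x(h))}\le x(h)/4+Cy$. Therefore $x(h)\le2q/n_e+Cy$, and adding $\Psi(p)$ finishes the proof. ∎

Both $m$ and $\Delta$ are affine, and the floor in $\bar h_{e+1}$ is $2^{-\ell}\le1/n_e\le\zeta_e^2$. Since gaps are nonnegative, each steering rule has at most twice the gap of the pair's midpoint. Throughout epoch $e+1$ we thus have
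$$|m(\bar h_{e+1})-\alpha|\le4\zeta_e,\qquad p_t\ge\frac{\alpha-4\zeta_1}2\ge\frac\alpha4,\qquad\Delta(h_t)\le C\Big(\frac q{n_e}+\Gamma\zeta_e^2\Big).\tag{13}$$

**Lemma 5 (Steering).** *In a good block, every run with $q\ge\Gamma$ satisfies $|D|\le C\ell^3\Gamma$ at all times up to $T$.*

*Proof.* Consider an epoch $e$ completed by time $T$. The midpoint of $k^+$ and $k^-$ has miss rate $\alpha$ and gap at most $\epsilon\le q/n_e$. It therefore belongs to $V_{e+1}$. The rules $k^\pm$ and $h^\pm_{e+1}$ are covered in epoch $e$, so (4) and (10) give
$$m(h^-_{e+1})-m(h^+_{e+1})\ge2/\Gamma-4\zeta_e .$$
The midpoint of the steering pair has miss rate within $3\zeta_e$ of $\alpha$. Hence
$$m(h^+_{e+1})\le\alpha-1/\Gamma+5\zeta_e,\qquad m(h^-_{e+1})\ge\alpha+1/\Gamma-5\zeta_e.$$
By (13), a query of epoch $e+1$ that begins with $D>0$ has
$$p_t-\alpha\le\tfrac12(9\zeta_e-1/\Gamma).\tag{14}$$
If it begins with $D\le0$, the same bound holds for $\alpha-p_t$.

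Call a query *early* if it lies in epoch 1, or in an epoch $e+1$ with $\zeta_e>1/(18\Gamma)$. Early queries form an initial segment of the run. Since $n_{e+1}\zeta_e^2=16c_0u_0^2\ell^3$, geometric summation shows that there are at most $C\ell^3\Gamma^2$ of them. It also gives
$$n_1+\sum_{e:\ \zeta_e>1/(18\Gamma)}\tfrac92\zeta_e\,n_{e+1}\le C\ell^3\Gamma .$$
On all later queries, the right side of (14) is at most $-1/(4\Gamma)$.

Suppose $D>0$ at the current time, and go back to the last query at which $D$ became positive. Just after that query $D\le1$, and every subsequent query began with $D>0$. Split the subsequent queries into the early ones and $j$ later ones. Applying (12) to each part gives
$$D\le1+C\ell^3\Gamma+C\ell^2\Gamma+\Big(\sqrt{2j\ell}-\frac j{4\Gamma}\Big)\le C\ell^3\Gamma .$$
The argument for $D\le0$ is symmetric. ∎

**Totals within a block.** Consider the part of a good block up to time $T$. By Lemma 5, the tolerance stops doubling once it exceeds $C\ell^3\Gamma$. The values $q+1$ of all its runs therefore sum to at most $C\ell^3\Gamma$.

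A run that ends with $|D|>q$ lasts more than $q$ queries. So there are at most $\ell+1$ runs, each with at most $\ell$ epochs. We obtain three bounds.

- Partial sums of $X_t-\alpha$ over the block are at most $C\ell^3\Gamma$ in absolute value, because $|D|\le q+1$ in each run.
- At most $C\ell^4$ queries have $p_t<\alpha/4$, because by (13) they all lie in first epochs.
- The gaps $\Delta(h_t)$ sum to at most $C\ell^5\Gamma$. A first epoch contributes at most $C\ell^3$, and by (13) any other contributes at most $C(q+\ell^3\Gamma)$.

**Totals over blocks.** In a bad block, each of these three quantities is at most $C2^\ell$, which contributes at most $C$ in expectation. Blocks begun by time $T$ have $\ell\le2\log_2(2T)$, and $\ell$ doubles between blocks. Put $L=\log(2T)$, and let $B_T$ count the queries $t\le T$ with $p_t<\alpha/4$. Then
$$\mathbb E\max_{t\le T}|E_t|\le C\Gamma L^3,\qquad\mathbb EB_T\le CL^4,\qquad\mathbb E\sum_{t\le T}\Delta(h_t)\le C\Gamma L^5.\tag{15}$$

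**Cost of protection.** On every path,
$$N_T\le B_T+\frac4\alpha\sum_{t\le T}H_tp_t .$$
The indicator $H_t$ is determined by the past, so $\mathbb E\sum H_tp_t=\mathbb E\sum H_tX_t$. Proposition 1 and (15) give $\mathbb EN_T\le C\Gamma L^4$. Since $|R_t|\le|P_t|+KH_t$, the regret bound follows from (8) and (15).

**Almost-sure bounds.** By Borel–Cantelli, only finitely many blocks are bad. The bounds in (15) therefore hold pathwise for all $T$, up to a finite random additive term.

The process $\exp\sum_{t\le T}H_t(p_t/2-X_t)$ is a nonnegative supermartingale, so it is almost surely bounded. With Proposition 1, this gives $N_T=O(\Gamma_T\log^4T)$. Finally,
$$\sum_{t\le T}|P_t|-TJ^\circ=\sum_{t\le T}\Delta(h_t)-\lambda E_T+\sum_{t\le T}\big(|P_t|-g(h_t)\big).$$
The last sum is $O(\sqrt{T\log T})$ almost surely, by Azuma–Hoeffding and Borel–Cantelli. The bound $\Gamma_T\le C\sqrt T$ completes the proof. ∎

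### A.5 Proof of Proposition 2

**Lower bound.** Let a valid policy use cutoffs $I_t$, with miss indicators $X_t$ and $p_t=m(I_t)$. Put $Q_t=\alpha t-M_t\ge0$. By (8),
$$\mathrm{Reg}_t=\mathbb E\sum_{i\le t}\Delta(I_i)+\lambda\,\mathbb EQ_t.\tag{16}$$
Let $r=\alpha^{-1}\max_{t\le T}\mathrm{Reg}_t$. Since $Q_1=\alpha$ and $\lambda\ge1$, we have $r\ge1$. Also $\mathbb EQ_t\le r$ for $t\le T$, and $\mathbb E\sum_{t\le T}\Psi(p_t)\le r$.

Put $\theta=r/T$ and $u=u(\theta)$, so that $\Gamma^{\rm c}\le r+1/u$. If $u=u_0$, then $\Gamma^{\rm c}\le Cr$ and we are done.

Otherwise $\Psi(\alpha-u)+\Psi(\alpha+u)=\theta$ by continuity. Choose $\xi\in\{-1,1\}$ with $\Psi(\alpha+\xi u)\ge\theta/2$. Convexity gives
$$(\xi(p-\alpha))_+\le u+2u\Psi(p)/\theta\qquad\text{for all }p\in[0,1].$$
Hence $\mathbb E\sum_t(\xi(p_t-\alpha))_+\le3Tu$. Since $|\mathbb E\sum_t(p_t-\alpha)|=\mathbb EQ_T\le r$, it follows that
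$$\mathbb E\sum_{t\le T}|p_t-\alpha|\le6Tu+r .$$

Let $W_t=\exp(-Q_t/r)\in(0,1]$. Jensen's inequality gives $\mathbb EW_t\ge1/3$. We have $W_t=W_{t-1}\exp((X_t-\alpha)/r)$ and $|X_t-\alpha|\ge2u_0$. Using $\exp(a)\ge1+a+a^2/3$ for $|a|\le1$ and summing over $t$,
$$0\ge\mathbb EW_T-W_0\ge-\frac{6Tu+r}{r}+\frac{4u_0^2T}{9r^2}.$$
Thus $6Tu+r\ge cT/r$, so either $1/u\le Cr$ or $\sqrt T\le Cr$. In both cases $\Gamma^{\rm c}\le Cr$, using Lemma 1 in the second.

**Upper bound.** Propose from a frontier rule at $\alpha-1/\Gamma^{\rm c}$ when $E_{t-1}>0$, and from one at $\alpha+1/\Gamma^{\rm c}$ otherwise. Protect the proposals as in Section 4.3. By Lemma 1 the gaps sum to at most $\Gamma^{\rm c}$. Every proposal has miss probability $p_t\ge\alpha/2$.

With probability at least $1-1/T$, every window of $j$ queries has $|\sum(X_t-p_t)|\le C\sqrt{j\log(2T)}$. On this event, going back to the last sign change as in Lemma 5 gives
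$$|E_t|\le1+\max_{j\ge0}\big\{C\sqrt{j\log(2T)}-j/\Gamma^{\rm c}\big\}\le C\Gamma^{\rm c}\log(2T).$$
Off the event, $|E_t|\le T$. Proposition 1 gives $\mathbb EN_T\le(2/\alpha)(1+\mathbb E\max_{t\le T}|E_t|)$. Now (8) bounds the regret at every $t\le T$. ∎

### A.6 Proof of Theorem 2

The upper bound follows from Theorem 1 and the next lemma, applied at each horizon $n\le T$ with $\mu_0$ in place of $\mu$.

**Lemma 6 (Stability).** *If $\chi^2(\mu'\|\mu)\le1/T$, then $\Gamma_T(\mu')\le C\,\Gamma_T(\mu)$.*

*Proof.* Primes denote quantities under $\mu'$. If $\Gamma\ge\sqrt T/2$, Lemma 1 suffices. Assume therefore that $T^{-1/2}\le1/(2\Gamma)$.

Cauchy–Schwarz gives $|m'(h)-m(h)|\le T^{-1/2}$ for every rule. For $|f|\le1$, it also gives
$$|(F'-F)f|,\ |(G'-G)f|\le a(f):=\sqrt{K\,G|f|/T}.$$

Let $\mathcal A$ be the set of rules with $|m'(h)-\alpha|\le1/(2\Gamma)$ and $x'(h)\le\epsilon$. Take $h\in\mathcal A$. Then $|m(h)-\alpha|\le1/\Gamma$, so $\Psi(m(h))\le\epsilon$. Let $k$ be a $\mu$-frontier rule at $m(h)$, and put $f=h-k$.

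Inequality (6) for $\mu'$ gives $G'f\le\epsilon+\Lambda|F'f|$. Since $Ff=0$, Lemma 2 yields
$$x(h)=Gf\le\epsilon+(1+\Lambda)a(f)\le\epsilon+C\sqrt{\epsilon(\epsilon+x(h))}.$$
Hence $\Delta\le C\epsilon$ on $\mathcal A$, and therefore on its convex hull.

Now let $f$ be the difference of two rules in this hull that have equal $m'$. Then $|Ff|\le a(f)$, and Lemma 2 gives $G|f|\le C\Gamma(\epsilon+\sqrt{G|f|/T})$. It follows that $G|f|\le C\Gamma\epsilon$ and $a(f)\le C\epsilon$. Consequently,
$$F'|f|\le G|f|+a(f)\le C\Gamma\epsilon,\qquad|G'f|\le C\epsilon+\lambda|Ff|+a(f)\le C\epsilon .$$

The first bound shows that $w'(\epsilon)\le C\Gamma\epsilon$. Apply the second to the midpoint of the $\mu'$-frontier rules at $\alpha\pm1/(2\Gamma)$ and a $\mu'$-frontier rule at $\alpha$. This shows that $u'(C\epsilon)\ge1/(2\Gamma)$ for some $C\ge1$. Since $w'(\theta)/\theta$ is nonincreasing, taking $\theta=C\epsilon$ in (1) proves the lemma. ∎

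For the lower bound, put $\rho=J^\circ-\phi>0$. Let $\omega$ be the smallest positive mixing weight of $h^\circ$, with $\omega=1$ for a single cutoff. Constants may now depend on $\rho$ and $\omega$. We use a small constant $\kappa\le1/3$, chosen last, on which no other constant depends.

If $\Gamma^{\rm c}\ge\kappa\Gamma$, Proposition 2 proves the claim. Assume instead that $\Gamma^{\rm c}<\kappa\Gamma$. In particular $\Gamma>4/\kappa$.

**A distant near-optimal rule.** Put $\theta=\Gamma/(3T)$. Lemma 1 gives $1/u(\theta)\le\Gamma^{\rm c}<\Gamma/3$, so (1) forces $w(\theta)>\Gamma\theta/3$. Some rule in $\mathcal N(\theta)$ is therefore at $L^1(F)$-distance at least $\Gamma\theta/6$ from $h^\circ$.

Write this rule as a convex combination of rules that have miss rate $\alpha$ and mix at most two cutoffs. This is possible because each vertex of a hyperplane section of a simplex lies on an edge. The distance to $h^\circ$ is convex, and $\theta+\Delta$ averages to at most $2\theta$ over the components. So some component $h$ satisfies
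$$F|f|\ge\Gamma\beta/12,\qquad\text{where }f=h-h^\circ,\quad\beta=\theta+\Delta(h).$$
In particular $\beta\le12/\Gamma$.

Distinct elements of $\{0,1\}\cup\operatorname{range}(h^\circ)$ differ by at least $\omega$, and $h$ takes at most one value outside $\{0,1\}$. Hence $f$ is constant on the set $\{0<|f|<\omega/2\}$. One of $f_+$ and $f_-$ is therefore at least $\omega/2$ wherever it is positive. Both have integral $F|f|/2$, because $Ff=0$. We conclude that
$$\sigma^2:=Ff^2\ge\frac\omega4F|f|\ge\frac{\omega\Gamma\beta}{48}.\tag{17}$$

**Two alternatives.** Under $\mu_0$, draw the $K-1$ incorrect scores from their joint law under $\mu$. Draw $S\sim F$ independently and insert it at a uniformly random position. This preserves $F$ and $G$. Let $\mu_\pm$ have density $1\pm\eta f(S)$ with respect to $\mu_0$, where
$$\eta=\frac{8\beta}{\rho\sigma^2},\qquad\text{and put}\qquad n=\min\Big\{T,\Big\lfloor\frac1{64\eta^2\sigma^2}\Big\rfloor\Big\}.$$
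By (17), $\eta\le C/\Gamma$. For small $\kappa$ we thus have $\eta\le\rho/(2+2\Lambda)<1$.

Inequality (17) also gives $\beta/(64\eta^2\sigma^2)\ge c\Gamma$. Since $\beta\le12/\Gamma$, the argument of the floor exceeds one for small $\kappa$. Together with $T\beta\ge\Gamma/3$, this yields a constant $c_1>0$ such that
$$n\beta\ge c_1\Gamma,\qquad n\ge c_1\Gamma^2/12.\tag{18}$$

We have $\chi^2(\mu_\pm\|\mu_0)=\eta^2\sigma^2\le1/(64n)$, so $\mu_\pm\in\mathcal B_n(\mu)$. By Pinsker's inequality and the triangle inequality, the $n$-fold products of $\mu_+$ and $\mu_-$ are within total variation $1/4$.

The measures of the alternatives are $F_\pm=F\pm\eta fF$ and $G_\pm=G\pm\eta fF$. Applying (6) to a $\mu_\pm$-optimal rule gives $J^\circ\le J^\circ_\pm+(1+\Lambda)\eta$. By (5), their multipliers satisfy
$$\lambda_\pm-1\ge J^\circ_\pm-\phi\ge\rho/2.\tag{19}$$

**Small regret gives a rule that suits both alternatives.** Suppose a valid threshold policy has $\mathrm{Reg}_n\le c_1\Gamma/32$ under both $\mu_+$ and $\mu_-$. Let $\tilde h=n^{-1}\sum_{t\le n}\mathbf 1_{I_t}$ be the average of its cutoffs. By (16), (18) and Markov's inequality,
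$$\mathbb P_\pm\big(\Delta_\pm(\tilde h)>\beta/4\big)\le1/8 .$$
Next,
$$n\big(m_+(\tilde h)-\alpha\big)=\sum_{t\le n}\big(m_+(I_t)-X_t\big)-Q_n .$$
Under $\mu_+$, the expected absolute value of the right side is at most $\sqrt n+c_1\Gamma/32\le C\sqrt n$. Also $|m(\tilde h)-m_+(\tilde h)|\le\eta\sigma\le n^{-1/2}$. Hence $|m(\tilde h)-\alpha|\le C/\sqrt n$ with $\mathbb P_+$-probability at least $7/8$.

The three failure probabilities and the total variation distance sum to at most $5/8$. There is therefore a deterministic rule $\tilde h$ with
$$\Delta_+(\tilde h)\le\beta/4,\qquad\Delta_-(\tilde h)\le\beta/4,\qquad|v|\le C/\sqrt n,\quad\text{where }v=m(\tilde h)-\alpha .$$

**No such rule exists.** For small $\kappa$, (18) ensures $|2v|\le u_0$. Let $k$ be a $\mu$-frontier rule at $\alpha+2v$. By (7) and (18), again for small $\kappa$,
$$\Delta(k)\le C\kappa\Gamma/n\le\beta/4 .$$
The rules $a_+=(h+k)/2$ and $a_-=(h^\circ+k)/2$ have the same $\mu$-miss rate as $\tilde h$. Their gaps sum to at most $3\beta/4$.

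Put $d_\pm=\tilde h-a_\pm$. Then $Fd_\pm=0$ and $Gd_\pm=\Delta(\tilde h)-\Delta(a_\pm)\ge-\Delta(a_\pm)$. Since $\Delta_\pm(a_\pm)\ge0$,
$$\Delta_\pm(\tilde h)\ge G_\pm d_\pm-\lambda_\pm F_\pm d_\pm\ge-\Delta(a_\pm)\mp(\lambda_\pm-1)\,\eta F(fd_\pm).$$
By (19),
$$\mp\eta F(fd_\pm)\le\frac2\rho\big(\Delta_\pm(\tilde h)+\Delta(a_\pm)\big).$$
Add these two inequalities and use $d_--d_+=f/2$. This gives
$$\frac{4\beta}\rho=\frac{\eta\sigma^2}2\le\frac2\rho\Big(\frac\beta2+\frac{3\beta}4\Big)=\frac{5\beta}{2\rho},$$
a contradiction. Hence $\mathfrak M_T(\mu)\ge c_1\Gamma/32$ in this case. ∎

### A.7 Proof of Corollary 1

(a) Let $I^\circ$ be the optimal cutoff. Because cutoffs are nested, every rule satisfies
$$F|h-\mathbf 1_{I^\circ}|=\int_0^1\big|m(\{h>r\})-\alpha\big|\,dr\ge|m(h)-\alpha|.\tag{20}$$
The left side is affine in $h$. The midpoint of the frontier rules at $\alpha\pm u(\theta)$ lies in $\mathcal N(\theta)$, so $w(\theta)\ge u(\theta)$. The three terms in (1) then have product at least $T$, and the arithmetic–geometric mean inequality gives the claim.

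(b) Every miss rate is attained by a cutoff, and a cutoff $I^\circ$ with miss rate $\alpha$ has zero gap. The upper bound on gaps gives $u(\theta)\gtrsim\theta^{1/\gamma}$ for $\theta\le1$. The lower bound, (20) and Jensen's inequality give $F|h-\mathbf 1_{I^\circ}|\lesssim\Delta(h)^{1/\gamma}$, so $w(\theta)\lesssim\theta^{1/\gamma}$.

Since $u\le w$ by the proof of (a), both are of order $\theta^{1/\gamma}$ on $(0,1]$. Minimizing $T\theta+\theta^{-1/\gamma}$, with and without the additional term $\theta^{1/\gamma-1}$, gives the two rates. Values $\theta>1$ give at least $T$ and do not affect them.

(c) The frontier is affine near $\alpha$, so $u$ is bounded away from zero. All other points $(m(I),g(I))$ have gaps bounded away from zero. A rule in $\mathcal N(\theta)$ therefore gives them total weight $O(\theta)$. The constraint $m(h)=\alpha$ then determines the two remaining weights up to $O(\theta)$. Thus $w(\theta)=O(\theta)$, and taking $\theta=1/T$ gives $\Gamma_T=O(1)$. ∎
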